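\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\Greedy}{\mathsf{Greedy}}
\newcommand{\Tilt}{\mathsf{Tilt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The price of size generalization for semidefinite rounding algorithms}
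\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm \emph{size-generalizes} if its performance on a large instance can be predicted from a small random subinstance. Subsampling is known to preserve optimal values and the values of basic semidefinite programs (SDPs). For the cut that the Goemans--Williamson (GW) algorithm actually returns, however, the best known prediction loses a factor of $0.878$. We show that predictability is governed by the accuracy $\eta$ to which the SDP is solved. We give an $\eta$-accurate solver with which, on every graph, a random induced subgraph of average degree $d$ predicts the GW cut weight to within $O(|E|/(\eta\sqrt d))$. Conversely, if $\eta\sqrt d$ is below an absolute constant, then every solver and every estimator can err by $\Omega(|E|)$. Up to a logarithmic factor, the upper bound extends to every Gaussian rounding scheme for graph partitioning, and it has a version for constraints of any arity. We also show that the two textbook max-cut algorithms do not size-generalize. With an exact solver, improving on the factor $0.878$ for GW takes $\Omega(n^2)$ queries. For Greedy, a sample containing a constant fraction of the vertices can misjudge the cut density by a constant. This contradicts a theorem of Chatziafratis, Karmarkar, Li, and Vitercik.
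\end{abstract}

\section{Introduction}

The best approximation algorithms for max-cut and many other partitioning problems solve a semidefinite program (SDP) and round its solution with random Gaussian projections \citep{gw,fj,cgw,llz}. There are many rounding schemes, and the best one varies with the input \citep{zwick,fl}. \emph{Data-driven algorithm selection} chooses among them by measuring their performance on training instances \citep{gr,bnvw}. Each measurement needs the solution of a large SDP.

\citet{cklv} proposed to take these measurements on small random subinstances, and called an algorithm's amenability to this shortcut \emph{size generalization}. For the Goemans--Williamson (GW) algorithm, they place the cut weight on the full graph in an interval computed from the SDP value of a sample. The endpoints of this interval differ by a factor of $0.878$, however large the sample is. Their experiments suggest that the cut density itself converges. They close by asking for guarantees for other SDP-based algorithms, and for structural conditions that imply size generalization in general.

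The difficulty is that a rounding algorithm optimizes one quantity and is judged by another. Two solutions with the same SDP value can round very differently, so preserving the SDP value does not settle the following question.

\begin{question}\label{q:main}
When does a small random subinstance predict the value of the solution that an SDP rounding algorithm returns, and how large must the subinstance be?
\end{question}

\subsection{Our contributions}

Call an SDP solver \emph{$\eta$-accurate} if it always returns a feasible solution within $\eta W$ of the optimum, where $W$ is the total weight of the instance. We show that $\eta$ determines the answer to Question~\ref{q:main}.

\paragraph{A general theorem for semidefinite rounding.}
In Section~\ref{sec:general}, we consider constraint satisfaction problems of any fixed arity, SDP relaxations with concave Lipschitz local objectives, and arbitrary measurable Gaussian rounding schemes. For each scheme we give an $\eta$-accurate solver under which the \emph{unchanged} rounding scheme size-generalizes (Theorem~\ref{thm:main}). The error depends on the instance only through the standard deviations of its sampled total weight, degrees, and codegrees. The theorem applies to the standard schemes for max-$k$-cut, correlation clustering, max-dicut, and max-2SAT.

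\paragraph{The threshold for GW.}
In Section~\ref{sec:gw}, we keep each vertex of a graph of average degree $\Delta$ with probability $p$, and write $d=p\Delta$. With our solver, running GW on the sample predicts its cut weight on the full graph to within $O(W/(\eta\sqrt d))$ (Theorem~\ref{thm:gwupper}). Thus $O(1/(\eta\epsilon)^2)$ vertices predict the cut density to within $\epsilon$ on every graph. The approximation ratio drops by at most $2\eta$. If $\eta\sqrt d$ is below a constant, then prediction fails for every $\eta$-accurate solver and every estimator (Theorem~\ref{thm:gwlower}). So for a fixed small prediction error, $d=\Theta(\eta^{-2})$ is necessary and sufficient, in sparse and dense graphs alike.

\paragraph{The textbook algorithms.}
If the SDP is solved exactly, then no method making $o(n^2)$ adjacency queries improves on the factor $0.878$ (Theorem~\ref{thm:exact}). In Section~\ref{sec:greedy}, we show that the cut density of the random-order Greedy algorithm can differ by a constant between a graph and a sample of $\Omega(n)$ of its vertices (Theorem~\ref{thm:greedy}). The size generalization bound for Greedy stated in \citep[Section~3.2]{cklv} is therefore false.

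\subsection{Additional related work}

Most work on subsampling concerns \emph{optimal values}, in dense instances \citep{ggr,afkk,rv,ms} or sparser ones \citep{fs,bhhs,bdv}. \citet{bw} and \citet{bk} recently obtained the optimal sample size $\Theta(\epsilon^{-2})$ for the max-cut value, and showed that $d=O(\epsilon^{-2})$ suffices in sparse graphs. The former also treat general multilinear objectives. \citet{bhhs} proved that the value of the basic SDP of a near-regular instance is preserved when $d=\mathrm{poly}(1/\epsilon)$, and that this can fail for stronger relaxations. None of these results controls the value of a rounded solution. As a tool, we prove a value bound of our own, for nonlinear objectives over vectors of unbounded dimension.

Several ideas in our proofs have earlier sources. Regularization is a standard route to stability in learning \citep{be}. Lemma~\ref{lem:envelope} is the envelope theorem \citep{milgrom}, and averaging over a perturbation parameter to control an observable is familiar from spin glasses \citep{gg}. Mixing an SDP solution with the identity is outward rotation \citep{zwick}. The martingale in Lemma~\ref{lem:cert} is in the spirit of the barrier method \citep{bss} and of randomized Gaussian elimination \citep{ks}. Our three lower bounds draw, respectively, on the second-moment method for planted partitions \citep{mns} (used for the max-cut value in \citep{bw}), the tight instances for GW \citep{karloff,as}, and touchpoints of P\'olya urns \citep{pemantle}.

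\subsection{General notation}

A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal, and $\cE$ is the set of these matrices. We write $\ip AB=\tr(A^\top B)$, $\|A\|_1$ for the sum of the absolute entries of $A$, and $J$ for the all-ones matrix. The standard deviation of $Z$ is $\sd(Z)$.

\section{Size generalization for semidefinite rounding}\label{sec:general}

Section~\ref{sec:setup} defines the algorithms that we study. Section~\ref{sec:tilt} gives our solver and the main theorem.

\subsection{Instances, subsamples, and rounding schemes}\label{sec:setup}

An instance $\cI$ has variables $[n]$ and finitely many constraints. A constraint $e$ has a weight $w_e\ge0$, a set of at most $r$ variables (also denoted $e$), and a payoff in $[0,1]$ that depends on the labels of those variables. Let $W=\sum_ew_e$.

A subsample $S$ keeps each variable $i$ independently with probability $p_i>0$. Put $\xi_i=\mathbf 1[i\in S]/p_i$ and $\xi_T=\prod_{i\in T}\xi_i$. The subinstance $\cI_\xi$ consists of the constraints $e\subseteq S$, with weights $w_e\xi_e$. We measure the sensitivity of $\cI$ to subsampling by
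\[
\zeta=\sum_{T\subseteq[n],\ |T|\le2}\sd\big(D_T(\xi)\big),
\qquad\text{where}\qquad
D_T(\xi)=\sum_{e\supseteq T}w_e\,\xi_{e\setminus T}.
\]
The quantities $D_T(\xi)$ are the sampled total weight, degrees, and codegrees.

\begin{lemma}\label{lem:zeta}
Let $p_i=p=t/n$ for all $i$, with $t\ge1$. Suppose that every constraint has exactly $r$ variables, and that each $r$-set carries total weight at most $1$. Then $\zeta=O_r(n^r/\sqrt t)$. If $r=2$, then $\zeta\le6W/\sqrt d$, where $d=p\Delta$ and $\Delta=2W/n$.
\end{lemma}

An SDP solution consists of $q$ unit vectors for each variable and one reference unit vector. We identify it with its Gram matrix $X\in\cE$. The indices of $X$ fall into blocks $0,1,\dots,n$, where block $0$ holds the reference vector. Let $X[e]$ be the principal submatrix on the blocks in $\{0\}\cup e$. Its order is at most $k=rq+1$.

\begin{definition}\label{def:relax}
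A \emph{relaxation} maximizes $f(X)=\sum_ew_ef_e(X[e])$ over $X\in\cE$. Each $f_e$ is a concave function on symmetric matrices with unit diagonal, and for some $L\ge1$ it satisfies $|f_e(I)|\le L$ and $|f_e(\Sigma)-f_e(\Sigma')|\le L\|\Sigma-\Sigma'\|_1$. A solver, possibly randomized, is \emph{$\eta$-accurate} if it always returns $X\in\cE$ with $f(X)\ge\max_{\cE}f-\eta W$.
\end{definition}

\begin{definition}\label{def:round}
A \emph{Gaussian rounding scheme of width $m$} draws $m$ independent vectors from $\mathcal N(0,X)$ and an independent random seed. The label of variable $i$ is a fixed measurable function of the seed and of the coordinates of these vectors in blocks $0$ and $i$.
\end{definition}

Under such a scheme, the expected payoff of $e$ is a function $g_e(X[e])\in[0,1]$. The expected value of the rounded solution is $g(X)=\sum_ew_eg_e(X[e])$. The functions $f_e$ and $g_e$ do not change under subsampling.

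\subsection{The tilted solver}\label{sec:tilt}

Our solver spends its tolerance on a random tilt toward or away from solutions that round well. A local regularizer $\psi_e$ keeps the objective concave.

\begin{algo}[$\Tilt$]\label{alg:tilt}
The parameters are $\tau,\lambda>0$ and functions $\psi_e$. Draw $s$ uniformly from $[-1,1]$, and return any maximizer $X_s$ of
\begin{equation}\label{eq:tilt}
V_\cI(s)=\max_{X\in\cE,\ X\succeq\tau I}\ \sum_ew_e\,\big(f_e+\lambda\psi_e+s\lambda g_e\big)(X[e]).
\end{equation}
\end{algo}

Let $\val(\cI)=\E_s\,g(X_s)$ be the expected value obtained by running $\Tilt$ and then rounding. The solver does not use $n$ or the sampling rates, and rescaling all weights does not affect it. We run the same algorithm on $\cI$ and on $\cI_\xi$.

\begin{theorem}\label{thm:main}
Fix a relaxation, a Gaussian rounding scheme of width $m$, and $\eta\in(0,1)$. Set
\[
\tau=\frac{\eta}{2Lk^2},\qquad
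\psi_e(\Sigma)=2m\log\det\Sigma,\qquad
\lambda=\frac{\eta}{2+4mk\log(1/\tau)}.
\]
Then the objective in \eqref{eq:tilt} is concave, and $\Tilt$ is $\eta$-accurate. For every instance and all sampling probabilities,
\[
\E\,\big|\val(\cI_\xi)-\val(\cI)\big|\le C\,\frac{m\log(2/\eta)}{\eta}\,\zeta,
\]
where $C$ depends only on $r$, $q$, and $L$.
\end{theorem}

The theorem follows from three lemmas, all proved in Appendix~\ref{app:general}. The first expresses the algorithm's performance exactly through two optimal values.

\begin{lemma}\label{lem:envelope}
For every instance, $\val(\cI)=\big(V_\cI(1)-V_\cI(-1)\big)/(2\lambda)$.
\end{lemma}

The second shows that one regularizer dominates the curvature of every scheme of width $m$.

\begin{lemma}\label{lem:curv}
For $|s|\le1$, the function $2m\log\det\Sigma+sg_e(\Sigma)$ is smooth and concave on positive definite matrices. If $\Sigma\succeq\tau I$, then the entries of its gradient are at most $3m/\tau$ in absolute value.
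\end{lemma}

The third shows that subsampling preserves the values of concave programs. Here neighborhoods are taken among symmetric matrices with unit diagonal, and supergradients are symmetric with zero diagonal.

\begin{lemma}\label{lem:value}
Let each $\phi_e$ be concave on a convex open neighborhood of the correlation matrices. Suppose that at each correlation matrix, $\phi_e$ and the entries of its supergradients are at most $L'$ in absolute value. Let $V(\xi)=\max_{X\in\cE}\sum_ew_e\xi_e\phi_e(X[e])$. Then $\E|V(\xi)-V(\mathbf 1)|=O(q^2L'\zeta)$.
\end{lemma}

\begin{proof}[Proof sketch]
We linearize at an optimum of the full instance and take a strictly feasible dual solution. We then reveal the sample one variable at a time. After each step, we adjust one diagonal block so that the \emph{inverse} of the dual slack matrix is a martingale. The process ends with a dual solution for the sample, and the martingale property bounds its expected cost.
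\end{proof}

\paragraph{Application to partitioning problems.}
Definition~\ref{def:round} includes outward rotations and RPR$^2$ for max-cut \citep{zwick,fl}, the largest-projection rule for max-$k$-cut \citep{fj}, rounding with several hyperplanes for correlation clustering \citep{cgw}, and threshold rounding for max-2SAT and max-dicut \citep{llz}.

Some of these algorithms require $X[e]$ to lie in a closed convex set $K_e$, for example by imposing triangle inequalities. As in the smoothed SDPs of \citep{bhhs}, we enforce such requirements softly, replacing $f_e$ by $f_e-L_0\operatorname{dist}(\cdot,K_e)$. This is still a relaxation. Suppose that $g_e$ is continuous and $g_e\ge\alpha f_e$ on $K_e$. By compactness, for each $\epsilon>0$ there is an $L_0$ such that $g_e\ge\alpha(f_e-L_0\operatorname{dist}(\cdot,K_e))-\epsilon$ on all correlation matrices. With finitely many constraint types, $L_0$ does not depend on the instance. The $\alpha$-approximation guarantee then survives up to an additive $(\eta+\epsilon)W$.

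\paragraph{Application to algorithm selection.}
The following corollary can be applied to each training instance.

\begin{corollary}\label{cor:select}
In the setting of Lemma~\ref{lem:zeta} with $r=2$, consider $K$ algorithms of the form in Theorem~\ref{thm:main}, each of width at most $m$. If $d\ge C'm^2\log^2(2/\eta)/(\eta\epsilon)^2$, where $C'=C'(q,L)$, then $O(\log(K/\delta))$ subsamples suffice to select, with probability $1-\delta$, an algorithm whose value on $\cI$ is within $\epsilon W$ of the best.
\end{corollary}

\section{Max-cut}

Section~\ref{sec:gw} gives upper and lower bounds for GW, and Section~\ref{sec:greedy} treats Greedy. All of our lower bounds use simple unweighted graphs.

\subsection{The Goemans--Williamson (GW) algorithm}\label{sec:gw}

GW is the case $r=2$ and $q=m=1$, with the reference vector unused. For an edge $e=ij$ and $x=X_{ij}$, we have $f_e=(1-x)/2$ and $g_e=\arccos(x)/\pi$. The minimum of $g_e/f_e$ is $\alpha_{\GW}\approx0.878$, attained at $x\approx-0.689$ \citep{gw}. Once a solver is fixed, we write $\GW(G)$ for the expected weight of the returned cut.

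\paragraph{Size generalization bounds for GW.}
A regularizer tailored to hyperplane rounding removes the logarithm from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:gwupper}
Let $\eta\in(0,1)$, and use the solver $\Tilt$ with $\tau=\eta$, $\lambda=\eta/3$, and $\psi_e=\sqrt{1-x^2}/\pi$. This solver is $\eta$-accurate, its objective is concave, and the resulting approximation ratio is at least $\alpha_{\GW}-2\eta$. Let $G$ have edge weights in $[0,1]$ and average degree $\Delta=2W/n$. Let $S$ keep each vertex independently with probability $p=t/n$, where $t\ge1$, and put $d=p\Delta$. Then
\[
\E\,\Big|\frac{\GW(G[S])}{p^2}-\GW(G)\Big|=O\Big(\frac{W}{\eta\sqrt d}\Big),
\quad\text{and hence}\quad
\E\,\Big|\frac{\GW(G[S])}{t^2}-\frac{\GW(G)}{n^2}\Big|=O\Big(\frac1{\eta\sqrt t}\Big).
\]
\end{theorem}

This bound becomes useful when $d$ exceeds a multiple of $\eta^{-2}$. No other solver or estimator can lower that threshold.

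\begin{theorem}\label{thm:gwlower}
There is an absolute constant $c>0$ with the following property. Suppose that $\Delta\le n/2$, $p\le c$, $d=p\Delta\ge1$, and $0\le\eta\le c/\sqrt d$. For every $\eta$-accurate solver and every randomized estimator $\mathsf{Est}$, some $n$-vertex graph $G=(V,E)$ of average degree $(1\pm0.01)\Delta$ satisfies
\[
\Prob\Big[\,\big|\mathsf{Est}(G[S])-\GW(G)\big|\ge|E|/40\,\Big]\ge1/3 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
We plant either a $2$-coloring or a $3$-coloring in a random graph, with a bias of order $1/\sqrt d$. The sample cannot tell the two models apart, but an $\eta$-accurate solver must find the planted structure in the full graph. Its vectors then concentrate on two antipodal points or on an equilateral triangle. Rounding cuts about $1/2$ of the edges in the first case and about $4/9$ in the second.
\end{proof}

\paragraph{Exact solvers.}
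In a dense graph, a sample of constant size estimates the SDP value \citep{bhhs}, and therefore locates $\GW(G)$ up to a factor close to $\alpha_{\GW}$. For exact solvers this factor is optimal, even with adaptive queries.

\begin{theorem}\label{thm:exact}
For every $\epsilon>0$ there is $c>0$ such that the following holds for all large $n$ and every $0$-accurate solver. No algorithm making at most $cn^2$ adjacency queries can, on every $n$-vertex graph $G$ with at least $cn^2$ edges, return with probability $2/3$ a number $y$ such that $(\alpha_{\GW}+\epsilon)\,y\le\GW(G)\le y$.
\end{theorem}

\begin{proof}[Proof sketch]
We start from a dense graph whose optimal SDP solutions include both integral cuts and a solution that rounds with ratio close to $\alpha_{\GW}$. A constant number of hidden vertices of degree two can force the optimum toward either one.
\end{proof}

\subsection{The greedy algorithm}\label{sec:greedy}

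Greedy visits the vertices in uniformly random order. It puts each vertex on the side that cuts more edges to its earlier neighbors, and breaks ties toward a fixed side or by a coin flip. Let $\Greedy(G)$ be its expected cut weight, and let $S_t$ be a uniformly random set of $t$ vertices. The bound stated in \citep[Section~3.2]{cklv} is that the cut densities on $G$ and $G[S_t]$ differ in expectation by $O(1/\sqrt t+\log(t)/\sqrt n)$. In fact, the difference need not tend to zero.

\begin{theorem}\label{thm:greedy}
There are absolute constants $c,t_0>0$ such that whenever $t_0\le t\le cn$, some $n$-vertex graph $G$ satisfies
\[
\frac{\Greedy(G)}{n^2}-\frac{\E\,\Greedy(G[S_t])}{t^2}\ge c .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Greedy on a sample is a prefix of Greedy on the full graph. We build a random graph on which, with constant probability, the state after $k$ steps follows $dx/d\log k=(x^2+\delta)(1-x^2)/24$. Started at $x=-1/2$, the state stalls near $0$ and then escapes toward $1$, where the cut is denser. We tune $\delta$ so that the escape happens after $\Theta(n)$ steps.
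\end{proof}

The fictitious-cut argument of \citet{ms} shows that the density cannot fall by much as Greedy proceeds. The proof in \citep{cklv} applies this one-sided estimate to an absolute value. In our example, the density rises.

\section{Conclusion}

A small tolerance in the SDP solver, used in the right way, makes every Gaussian rounding scheme size-generalize. For GW, the tolerance needed is of order $d^{-1/2}$, where $d$ is the average degree of the sample. Exact GW and Greedy have no such worst-case guarantee, although they behave well on the random graph families tested in \citep{cklv}.

We have determined the dependence of $d$ on $\eta$ for a fixed prediction error $\epsilon$. We do not know whether the product $(\eta\epsilon)^{-2}$ is optimal when both parameters tend to zero. Our positive results also rely on a solver designed for the purpose, and it would be useful to know which off-the-shelf solvers share its guarantee when they are stopped early.

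\begin{thebibliography}{99}
\bibitem[Alon et~al.(2003)]{afkk} N.~Alon, W.~Fernandez de la Vega, R.~Kannan, and M.~Karpinski. Random sampling and approximation of MAX-CSPs. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem[Alon and Sudakov(2000)]{as} N.~Alon and B.~Sudakov. Bipartite subgraphs and the smallest eigenvalue. \emph{Combin. Probab. Comput.}, 2000.
\bibitem[Balcan et~al.(2017)]{bnvw} M.-F.~Balcan, V.~Nagarajan, E.~Vitercik, and C.~White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. \emph{COLT}, 2017.
\bibitem[Barak et~al.(2011)]{bhhs} B.~Barak, M.~Hardt, T.~Holenstein, and D.~Steurer. Subsampling mathematical relaxations and average-case complexity. \emph{SODA}, 2011.
\bibitem[Batson et~al.(2012)]{bss} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem[Bei and Wu(2026)]{bw} X.~Bei and W.~Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
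\bibitem[Bender and Krauthgamer(2026)]{bk} I.~Bender and R.~Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
\bibitem[Bhaskara et~al.(2018)]{bdv} A.~Bhaskara, S.~Daruki, and S.~Venkatasubramanian. Sublinear algorithms for MAXCUT and correlation clustering. \emph{ICALP}, 2018.
\bibitem[Bousquet and Elisseeff(2002)]{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Charikar et~al.(2005)]{cgw} M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative information. \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem[Chatziafratis et~al.(2024)]{cklv} V.~Chatziafratis, I.~Karmarkar, Y.~Li, and E.~Vitercik. Accelerating data-driven algorithm selection for combinatorial partitioning problems. arXiv:2402.14332.
\bibitem[Feige and Langberg(2006)]{fl} U.~Feige and M.~Langberg. The RPR$^2$ rounding technique for semidefinite programs. \emph{J. Algorithms}, 2006.
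\bibitem[Feige and Schechtman(2002)]{fs} U.~Feige and G.~Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. \emph{Random Struct. Algorithms}, 2002.
\bibitem[Frieze and Jerrum(1997)]{fj} A.~Frieze and M.~Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. \emph{Algorithmica}, 1997.
\bibitem[Ghirlanda and Guerra(1998)]{gg} S.~Ghirlanda and F.~Guerra. General properties of overlap probability distributions in disordered spin systems. \emph{J. Phys. A}, 1998.
\bibitem[Goemans and Williamson(1995)]{gw} M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 1995.
\bibitem[Goldreich et~al.(1998)]{ggr} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
\bibitem[Gupta and Roughgarden(2017)]{gr} R.~Gupta and T.~Roughgarden. A PAC approach to application-specific algorithm selection. \emph{SIAM J. Comput.}, 2017.
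\bibitem[Karloff(1999)]{karloff} H.~Karloff. How good is the Goemans--Williamson MAX CUT algorithm? \emph{SIAM J. Comput.}, 1999.
\bibitem[Kyng and Sachdeva(2016)]{ks} R.~Kyng and S.~Sachdeva. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. \emph{FOCS}, 2016.
\bibitem[Lewin et~al.(2002)]{llz} M.~Lewin, D.~Livnat, and U.~Zwick. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. \emph{IPCO}, 2002.
\bibitem[Mathieu and Schudy(2008)]{ms} C.~Mathieu and W.~Schudy. Yet another algorithm for dense max cut: Go greedy. \emph{SODA}, 2008.
\bibitem[Milgrom and Segal(2002)]{milgrom} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 2002.
\bibitem[Mossel et~al.(2015)]{mns} E.~Mossel, J.~Neeman, and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Relat. Fields}, 2015.
\bibitem[Pemantle(1991)]{pemantle} R.~Pemantle. When are touchpoints limits for generalized P\'olya urns? \emph{Proc. Amer. Math. Soc.}, 1991.
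\bibitem[Rudelson and Vershynin(2007)]{rv} M.~Rudelson and R.~Vershynin. Sampling from large matrices: An approach through geometric functional analysis. \emph{J. ACM}, 2007.
\bibitem[Zwick(1999)]{zwick} U.~Zwick. Outward rotations: A tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems. \emph{STOC}, 1999.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Omitted Proofs from Section~\ref{sec:general}}\label{app:general}

Put $\xi_0=1$ and $\sigma_i^2=\Var\xi_i=\E[\xi_i(\xi_i-1)]$. For a matrix index $a$ in block $i$, write $\xi_a=\xi_i$ and $\sigma_a=\sigma_i$, and let $\Xi=\operatorname{diag}(\xi_a)$. Write $D_T=D_T(\mathbf 1)$. Expanding $D_T(\xi)$ in the orthogonal products $\prod_{j\in R}(\xi_j-1)$ gives
\begin{equation}\label{eq:var}
\Var D_T(\xi)=\sum_{\emptyset\ne R\subseteq[n]\setminus T}D_{T\cup R}^2\prod_{j\in R}\sigma_j^2 .
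\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:zeta}]
We have $\sigma_j^2\le n/t$ and $D_{T\cup R}\le n^{r-|T|-|R|}$, with $D_{T\cup R}=0$ if $|T|+|R|>r$. So \eqref{eq:var} is $O_r(n^{2(r-|T|)}/t)$, and summing the square roots gives the first claim.

For $r=2$, pairs $T$ contribute nothing. Singletons contribute at most $\sum_i\sqrt{D_{\{i\}}/p}\le n\sqrt{\Delta/p}$. Since $pn\ge1$, we also have $\Var D_\emptyset(\xi)\le n^2\Delta/p+W/p^2\le2n^2\Delta/p$. Hence $\zeta\le3n\sqrt{\Delta/p}=6W/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
The function $V_\cI$ is a maximum of affine functions of $s$, so it is convex on $\R$. Evaluating the objective for $s'$ at $X_s$ gives $V_\cI(s')\ge V_\cI(s)+(s'-s)\lambda g(X_s)$. Thus $\lambda g(X_s)$ is a subgradient at $s$, and $V_\cI(1)-V_\cI(-1)=\lambda\int_{-1}^1g(X_s)\,ds$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
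After averaging over the seed, $g_e(\Sigma)=\E\,h(Z_1,\dots,Z_m)$, where $h$ takes values in $[0,1]$ and the $Z_l\sim\mathcal N(0,\Sigma)$ are independent. For $\Sigma\succ0$ we may differentiate the Gaussian density under the integral.

Fix a symmetric direction $H$, and let $K=\Sigma^{-1/2}H\Sigma^{-1/2}$ have eigenvalues $\kappa_a$. Let $y_{la}$ be the coordinates of $\Sigma^{-1/2}Z_l$ in an eigenbasis of $K$. Up to a constant, their log-density under covariance $\Sigma+uH$ is
\[
\ell(u)=-\frac12\sum_{l,a}\Big(\log(1+u\kappa_a)+\frac{y_{la}^2}{1+u\kappa_a}\Big).
\]
At $u=0$ the $y_{la}$ are independent standard Gaussians, $\ell'=\frac12\sum\kappa_a(y_{la}^2-1)$, and $\ell''=\sum\kappa_a^2(\frac12-y_{la}^2)$. Therefore $\E(\ell')^2=\frac m2\|K\|_F^2$ and $\E|\ell''|\le\frac{3m}2\|K\|_F^2$. The directional derivatives of $g_e$ satisfy
\[
|g_e'|=|\E\,h\ell'|\le\sqrt m\,\|K\|_F,
\qquad
|g_e''|=\big|\E\,h\big(\ell''+(\ell')^2\big)\big|\le2m\|K\|_F^2 .
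\]
The second directional derivative of $\log\det$ is $-\|K\|_F^2$, which proves concavity. If $\Sigma\succeq\tau I$, then $\|K\|_F\le\|H\|_F/\tau$, so $\|\nabla g_e\|_F\le\sqrt m/\tau$. The entries of $2m\Sigma^{-1}$ are at most $2m/\tau$ in absolute value.
\end{proof}

The proof of Lemma~\ref{lem:value} rests on the following way of transferring a dual certificate to the sample.

\begin{lemma}\label{lem:cert}
Let $A=\bigoplus_iA_i$ be symmetric and block diagonal. Let $C$ be symmetric with zero diagonal blocks and block columns $C_i$, and suppose that $A-C\succ0$. There are random matrices $Q_i\succeq0$, with $Q_i$ determined by $(\xi_j)_{j<i}$, such that
\[
\Xi C\Xi\preceq\bigoplus_i\big(\xi_iA_i+\xi_i(\xi_i-1)Q_i\big)
\qquad\text{and}\qquad
\E\,Q_i\preceq C_i^\top(A-C)^{-1}C_i .
\]
\end{lemma}

\begin{proof}
We maintain a positive definite matrix $M$ on a set of surviving blocks. Initially $M=A-C$. Let $R$ be $M^{-1}$, padded with zeros on the deleted blocks. We process $i=0,\dots,n$ in order. At the start of step $i$, the diagonal block $i$ is still $A_i$. Listing that block first, write
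\[
M=\begin{pmatrix}A_i&-F^\top\\-F&N\end{pmatrix},\qquad
Q_i=F^\top N^{-1}F,\qquad Z_i=A_i-Q_i,
\]
where $F$ consists of the rows of $C_i$ in the other surviving blocks. The Schur complement $Z_i$ is positive definite, and block inversion gives
\[
M^{-1}=(0\oplus N^{-1})+HZ_i^{-1}H^\top,\qquad H=\begin{pmatrix}I\\N^{-1}F\end{pmatrix}.
\]
In particular, $Q_i\preceq C_i^\top RC_i$ for the current $R$.

Now reveal $\xi_i$. If $\xi_i=0$, delete block $i$. Otherwise, replace $A_i$ by $Q_i+Z_i/\xi_i$. In both cases the new matrix is positive definite, and its padded inverse is
\[
(0\oplus N^{-1})+\xi_i\,HZ_i^{-1}H^\top .
\]
Since $\E\xi_i=1$, the process $R$ is a martingale. This proves the bound on $\E Q_i$.

After the last step, $M\succ0$ says that $C\preceq\bigoplus_i(Q_i+Z_i/\xi_i)$ on the surviving blocks. Conjugating by $\Xi$ gives $\Xi C\Xi\preceq\bigoplus_i(\xi_i^2Q_i+\xi_iZ_i)$, which is the first claim.
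\end{proof}

\begin{lemma}\label{lem:linear}
Let $B$ and $C$ be symmetric, where $B$ is block diagonal and $C$ has zero diagonal blocks. Then
\[
\E\max_{X\in\cE}\ip{\Xi B+\Xi C\Xi}{X}\le\max_{X\in\cE}\ip{B+C}{X}+2\sqrt q\sum_a\Big(\sum_b\sigma_b^2C_{ab}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By SDP duality, there is a diagonal $Y\succeq B+C$ with $\tr Y=\max_{\cE}\ip{B+C}X$. Let $\Theta=\operatorname{diag}(\theta_a)\succ0$ and $A=Y+\Theta-B$. Then $A-C\succeq\Theta$, so Lemma~\ref{lem:cert} applies and $(A-C)^{-1}\preceq\Theta^{-1}$. Each diagonal block of $X\in\cE$ is at most $qI$, and $\xi_i(\xi_i-1)\ge0$. Hence
\[
\ip{\Xi B+\Xi C\Xi}X\le\sum_a\xi_a(Y_{aa}+\theta_a)+q\sum_i\xi_i(\xi_i-1)\tr Q_i .
\]
Since $Q_i$ is independent of $\xi_i$, the right side has expectation at most
\[
\tr Y+\sum_a\Big(\theta_a+\frac q{\theta_a}\sum_b\sigma_b^2C_{ab}^2\Big).
\]
Take the infimum over each $\theta_a>0$.
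\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let $X^*$ attain $V(\mathbf 1)$. By the first-order optimality condition for concave maximization, there are supergradients $G_e$ of $\phi_e$ at $X^*[e]$ such that $X^*$ maximizes $\ip{G(\mathbf 1)}X$ over $\cE$. Here we pad each $G_e$ with zeros and put $G(\xi)=\sum_ew_e\xi_eG_e$. Let $V^*(\xi)=\sum_ew_e\xi_e\phi_e(X^*[e])$. Concavity gives
\begin{equation}\label{eq:sandwich}
0\le V(\xi)-V^*(\xi)\le\max_{X\in\cE}\ip{G(\xi)}X-\ip{G(\xi)}{X^*}.
\end{equation}
Any two products of the $\xi_j$ have nonnegative covariance. So for constants $|c_e|\le L'$,
\begin{equation}\label{eq:cov}
\sd\Big(\sum_{e\supseteq T}w_ec_e\,\xi_{e\setminus T}\Big)\le L'\sd\big(D_T(\xi)\big).
\end{equation}
Taking $T=\emptyset$ shows that $\E|V^*(\xi)-V(\mathbf 1)|\le L'\zeta$. It remains to bound the expectation of \eqref{eq:sandwich}.

Split $G(\mathbf 1)=B+C$ as in Lemma~\ref{lem:linear}. For indices $a\ne b$, let $T\subseteq[n]$ be the set of variables whose blocks contain $a$ or $b$. Then
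\[
\big(G(\xi)-\Xi B-\Xi C\Xi\big)_{ab}=\xi_T\sum_{e\supseteq T}w_e(G_e)_{ab}\,(\xi_{e\setminus T}-1).
\]
The factor $\xi_T$ has mean $1$ and is independent of the sum. Each $T$ arises from at most $(2q+1)^2$ pairs $(a,b)$. By \eqref{eq:cov}, we get $\E\|G(\xi)-\Xi B-\Xi C\Xi\|_1\le(2q+1)^2L'\zeta$.

With the same $T$, we have $|C_{ab}|\le L'D_T$. Keeping only the terms with $|R|=1$ in \eqref{eq:var} shows that $\sum_b\sigma_b^2C_{ab}^2$ is at most $qL'^2\Var D_{\{i\}}(\xi)$ when $a$ lies in block $i\ge1$, and at most $qL'^2\Var D_\emptyset(\xi)$ when $a$ lies in block $0$. The error term in Lemma~\ref{lem:linear} is thus at most $2q^2L'\zeta$.

Finally, $|X_{ab}|\le1$ on $\cE$, and $\E\ip{G(\xi)}{X^*}=\max_{\cE}\ip{B+C}X$. So \eqref{eq:sandwich} has expectation $O(q^2L'\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Concavity follows from Lemma~\ref{lem:curv}. For accuracy, let $X^*$ maximize $f$. The matrix $(1-\tau)X^*+\tau I$ is feasible in \eqref{eq:tilt}, and its $f$-value is at least $f(X^*)-\tau Lk^2W=f(X^*)-\eta W/2$. On the feasible set, $-2mk\log(1/\tau)\le\psi_e\le0$. So $\lambda(\psi_e+sg_e)$ ranges over an interval of length at most $\eta/2$, and $f(X_s)\ge f(X^*)-\eta W$.

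The feasible set of \eqref{eq:tilt} is $\{(1-\tau)X+\tau I:X\in\cE\}$. For $s=\pm1$, define
\[
\phi_e(\Sigma)=(f_e+\lambda\psi_e+s\lambda g_e)\big((1-\tau)\Sigma+\tau I\big)
\]
on the set where $(1-\tau)\Sigma+\tau I\succ0$. Since $\lambda\cdot3m/\tau=O(Lk)$, Lemma~\ref{lem:curv} shows that these functions satisfy the hypotheses of Lemma~\ref{lem:value} with $L'=O(Lk^2)$. A correlation matrix on the sampled blocks extends to all blocks by adding an identity block, so $V(\xi)=V_{\cI_\xi}(s)$. Therefore $\E|V_{\cI_\xi}(s)-V_\cI(s)|=O(q^2Lk^2\zeta)$ for $s=\pm1$. Apply Lemma~\ref{lem:envelope} to $\cI$ and to $\cI_\xi$, and use $1/\lambda=O_{r,q,L}(m\log(2/\eta)/\eta)$.
\end{proof}

\paragraph{Implementation.}
When $f_e$ and $g_e$ can be evaluated efficiently, as for GW, the ellipsoid method solves \eqref{eq:tilt} to additive error $\kappa W$ in time polynomial in the input size and $\log(1/\kappa)$. This suffices. The solver is then $(\eta+\kappa)$-accurate, and for every $h>0$ its output satisfies
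\[
\frac{V_\cI(s)-V_\cI(s-h)-\kappa W}h\le\lambda g(X_s)\le\frac{V_\cI(s+h)-V_\cI(s)+\kappa W}h .
\]
The function $V_\cI$ is $\lambda W$-Lipschitz. Integrating over $s$ with $h=\sqrt{\kappa/\lambda}$ shows that Lemma~\ref{lem:envelope} holds up to an error of $O(W\sqrt{\kappa/\lambda})$.

\begin{proof}[Proof of Corollary~\ref{cor:select}]
On each subsample, average $O(\epsilon^{-2})$ independent runs of each algorithm. A run has value in $[0,D_\emptyset(\xi)]$, and $\E D_\emptyset(\xi)=W$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:zeta}, for suitable constants each average differs from that algorithm's $\val(\cI)$ by at most $\epsilon W/8$ in expectation. So it is within $\epsilon W/2$ with probability at least $3/4$. With probability $1-\delta$, all $K$ medians over the subsamples are within $\epsilon W/2$. Select the algorithm with the largest median.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:gw}}

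Symbols introduced in a proof below are local to that proof.

\begin{proof}[Proof of Theorem~\ref{thm:gwupper}]
For $|s|\le1$ and $|x|<1$,
\[
(\psi_e+sg_e)'=-\frac{x+s}{\pi\sqrt{1-x^2}},\qquad
(\psi_e+sg_e)''=-\frac{1+sx}{\pi(1-x^2)^{3/2}}\le0,
\]
so the objective is concave. Since $f(I)=W/2$ and $f\le W$, replacing an optimum $X^*$ by $(1-\eta)X^*+\eta I$ loses at most $\eta W/2$. The added terms vary by at most $\lambda(1+1/\pi)W<\eta W/2$. Hence the solver is $\eta$-accurate. The maximum cut has weight at least $W/2$, which gives the approximation ratio.

Feasible points have $|x|\le1-\eta$, so $\lambda|(\psi_e+sg_e)'|\le2\sqrt\eta/(3\pi)$. As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:value} applies, now with $L'=2$. By Lemma~\ref{lem:envelope}, the expected error is $O(\zeta/\eta)$. The subinstance $\cI_\xi$ is $G[S]$ with all weights multiplied by $p^{-2}$, so Lemma~\ref{lem:zeta} gives the first bound. The second follows from $W/\sqrt d\le n^2/(2\sqrt t)$.
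\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gwlower}]
Put $\rho=\Delta/n$, $\beta=1/(200\sqrt d)$, and $\mu=\Delta n/2$. Note that $n\ge\Delta\ge1/c$. All implicit constants are absolute, and we choose $c$ last.

For $b\in\{2,3\}$, let $U_b\subset\R^{b-1}$ be the vertex set of a regular simplex inscribed in the unit sphere. In model $b$, draw $u_1,\dots,u_n$ independently and uniformly from $U_b$, and let $P_{ij}=\ip{u_i}{u_j}$. Include each edge $ij$ independently with probability $\rho(1-\beta P_{ij})$. The adjacency matrix is $A=\bar A+N$, where its conditional mean is
\[
\bar A=\rho(J-\beta P)-\rho(1-\beta)I .
\]

\emph{Step 1: a typical event.}
Bernstein's inequality and a union bound give $\max_{x,y\in\{\pm1\}^n}x^\top Ny=O(n\sqrt\Delta)$ with probability at least $0.99$. Grothendieck's inequality says that replacing signs by unit vectors increases this maximum by a factor of at most $2$. Together with Chebyshev's inequality, this shows that with probability at least $0.95$,
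\begin{equation}\label{eq:good}
\max_{X\in\cE}|\ip NX|=O(n\sqrt\Delta),\qquad
|\{i:u_i=u\}|=n/b+O(\sqrt n)\ \text{ for all }u\in U_b .
\end{equation}
Assume \eqref{eq:good} in Steps 2 and 3. Then $\ip JP=O(n)$, $|E|=(1+O(\sqrt c))\mu$, and
\[
\frac1n\sum_iu_iu_i^\top=\frac{I}{b-1}+O(\sqrt c),\qquad
\ip PP=\Big(\frac1{b-1}+O(\sqrt c)\Big)n^2 .
\]

\emph{Step 2: accurate solutions are close to $P$.}
We have $f(X)=|E|/2-\ip AX/4$ and $P\in\cE$. So any output $X$ of the solver satisfies $\ip AX\le\ip AP+4\eta|E|$. Substitute $A=\bar A+N$, use $\ip JX\ge0$, and divide by $\rho\beta$. This gives
\[
\ip PX\ge\ip PP-O\Big(\frac{n^{-1}+\eta+\Delta^{-1/2}}\beta\Big)n^2\ge\ip PP-O(\sqrt c)\,n^2 .
\]
Write $X_{ij}=\ip{v_i}{v_j}$ and $T=\frac{b-1}n\sum_iv_iu_i^\top$. Then $\ip PX=n^2\|T\|_F^2/(b-1)^2$, so $\|T\|_F^2\ge b-1-O(\sqrt c)$. Also $\|T\|_F\le2$. Expanding the square,
\[
\frac1n\sum_i\|v_i-Tu_i\|^2=1-\frac{\|T\|_F^2}{b-1}+O(\sqrt c)=O(\sqrt c).
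\]
Each $u\in U_b$ is shared by $\Omega(n)$ vertices, so $\|Tu\|^2=1+O(c^{1/4})$. The matrices $uu^\top$ with $u\in U_b$ span the symmetric matrices of order $b-1$. Hence $T^\top T=I+O(c^{1/4})$, and therefore $n^{-2}\sum_{i,j}|X_{ij}-P_{ij}|=O(c^{1/4})$.

\emph{Step 3: the rounded values differ.}
By \eqref{eq:good}, replacing $A$ by $\bar A$ changes the weight of every cut by $O(n\sqrt\Delta)=O(\sqrt c\,\mu)$. The entries of $\bar A$ are at most $2\rho$, and $|\arccos x-\arccos y|\le3\sqrt{|x-y|}$. So by Step 2,
\[
g(X)=\sum_{i<j}\bar A_{ij}\frac{\arccos P_{ij}}\pi+O(c^{1/8}\mu)
=O(c^{1/8}\mu)+\begin{cases}\frac12(1+\beta)\,\mu&\text{if }b=2,\\[2pt]\frac49(1+\beta/2)\,\mu&\text{if }b=3.\end{cases}
\]
The two main terms differ by at least $\mu/18$. Let $y_0$ be their midpoint. For small $c$, the event \eqref{eq:good} implies $|E|=(1\pm0.01)\mu$. It also implies $\GW(G)\ge y_0+|E|/40$ in model $2$, and $\GW(G)\le y_0-|E|/40$ in model $3$.

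\emph{Step 4: the samples are close in distribution.}
With probability at least $0.98$, we have $t:=|S|\le50pn$. Fix such an $S$. Let $\chi^2$ be the chi-squared divergence of the law of $G[S]$ in model $b$ from the Erd\H os--R\'enyi law $G(t,\rho)$. Let $(u_i')$ be an independent copy of $(u_i)$, with Gram matrix $P'$. Then
\[
1+\chi^2=\E\prod_{i<j\in S}\Big(1+\frac{\rho\beta^2}{1-\rho}P_{ij}P'_{ij}\Big)
\le\E\exp\Big(a\Big\|\sum_{i\in S}u_i\otimes u_i'\Big\|^2\Big),\qquad a=\rho\beta^2 .
\]
The $u_i\otimes u_i'$ are independent mean-zero unit vectors, which we view in $\R^4$. For a standard Gaussian $Z\in\R^4$, we have $e^{a\|y\|^2}=\E e^{\sqrt{2a}\ip Zy}$. Hoeffding's lemma therefore gives
\[
1+\chi^2\le\E e^{at\|Z\|^2}=(1-2at)^{-2}\le1.006,
\]
since $at\le50\beta^2d=1/800$. So each model is within total variation distance $\frac12\sqrt{\chi^2}<0.04$ of $G(t,\rho)$. The two laws of $G[S]$ are thus within $0.1$ of each other.

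Choose $b$ uniformly. Then $\mathsf{Est}$ lands on the wrong side of $y_0$ with probability at least $0.45$. With probability at least $0.4$, it does so while \eqref{eq:good} holds. Averaging over $G$ gives the required graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose integers $a>b>0$, with $b$ even, such that $\rho=-(a-b)/(a+b)$ lies in $[-0.7,-0.68]$ and $\frac{\arccos\rho}\pi<(\alpha_{\GW}+\frac\epsilon2)\frac{1-\rho}2$. Let $H$ be $K_{a,a}$ with a $b$-regular graph added inside each side. Its normalized adjacency matrix has eigenvalue $1$ on the constant vector and eigenvalue $\rho$ on the $\pm1$ side indicator $\chi$. All other eigenvalues are at most $b/(a+b)\le0.16$ in absolute value.

Fix a large integer $\ell$, depending on $\epsilon$. Let $B$ be the tensor power $H^{\otimes\ell}$, with each vertex replaced by $N=\lfloor n/(2(2a)^\ell)\rfloor$ twins. Then $B$ is regular of degree $D=\Theta(n)$ and has $M=\Theta(n^2)$ edges. For a vertex $i$ of $B$, let $\chi_j(i)$ be $\chi$ evaluated at the $j$th coordinate of $i$. The nonzero normalized eigenvalues of $B$ are products of $\ell$ eigenvalues of $H$. So the smallest is $\rho$, its eigenspace is spanned by $\chi_1,\dots,\chi_\ell$, and all others are at least $-0.49\ge\rho+\frac16$.

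Let $G_0$ be $B$ padded to $n$ vertices with isolated ones. For $K\in\{1,\ell\}$, form $G_K$ from $G_0$ by attaching $K$ distinct isolated vertices $z_1,\dots,z_K$. Vertex $z_j$ gets two neighbors in $B$. One has sign pattern $(\chi_1,\dots,\chi_\ell)=(1,\dots,1)$, and the other has its only $+1$ in position $j$.

\emph{Optimal solutions.}
Let $(v_i)$ be any optimal SDP solution for $G_K$. Let $\bar v_i=\sum_j\chi_j(i)u_j$ be the projection of the vector-valued function $i\mapsto v_i$ on $B$ onto the bottom eigenspace. The edges of $B$ contribute at most
\[
M\,\frac{1-\rho}2-\frac D{24}\sum_{i\in B}\|v_i-\bar v_i\|^2 .
\]
If the neighbors of $z_j$ have vectors $v$ and $v'$, then the best vector for $z_j$ contributes $1+\|v+v'\|/2$. The solution $v_i=K^{-1/2}\sum_{j\le K}\chi_j(i)e_j$, with orthonormal $e_j$, therefore has total value $M\frac{1-\rho}2+K+\sqrt K$. The added edges never contribute more than $2K$. So as $n\to\infty$, optimality forces
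\[
\max_i\|v_i-\bar v_i\|=o(1),\qquad\sum_{j\le K}\|u_j\|\ge\sqrt K-o(1).
\]
Every sign pattern occurs in $B$, so $\|\sum_j\pm u_j\|^2=1+o(1)$ for all choices of signs. It follows that $\sum_j\|u_j\|^2=1+o(1)$ and $\ip{u_j}{u_{j'}}=o(1)$ for $j\ne j'$. Consequently,
\[
\sum_{j\le K}\big(\|u_j\|-K^{-1/2}\big)^2+\sum_{j>K}\|u_j\|^2=2-\frac2{\sqrt K}\sum_{j\le K}\|u_j\|+o(1)=o(1).
\]
Thus $\ip{v_i}{v_{i'}}=\frac1K\sum_{j\le K}\chi_j(i)\chi_j(i')+o(1)$, uniformly over $i,i'\in B$.

For a uniformly random edge $ii'$ of $B$, the signs $\chi_j(i)\chi_j(i')$ are independent with mean $\rho$. Hence $\GW(G_1)/M\to(1-\rho)/2$. By the law of large numbers, the limit of $\GW(G_\ell)/M$ is arbitrarily close to $\arccos(\rho)/\pi$ for large $\ell$. These limits are uniform over the optimal solution and the placement of the added edges. So for large $\ell$ and $n$, every valid answer $y$ for $G_\ell$ is smaller than every valid answer for $G_1$.

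\emph{Queries.}
Choose the $z_j$ uniformly among the at least $n/2$ isolated vertices. Choose each neighbor uniformly from a fixed twin class with the required pattern. Any given pair is then an added edge with probability at most $4\ell/(nN)=O(n^{-2})$. Fix the algorithm's coins and consider its queries on $G_0$. For small $c$, the first $cn^2$ of them miss all added edges with probability at least $0.9$, and in that case the run on $G_K$ is identical. The output distributions on $G_1$ and $G_\ell$ are therefore within total variation distance $0.2$. The algorithm cannot succeed on both with probability $2/3$.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:greedy}}

We prove Theorem~\ref{thm:greedy} on average over a random graph. The notation in this subsection is local, and implicit constants are absolute.

\subsubsection{Construction and preliminaries}

For a parameter $\delta\in(0,1]$, let $b(x)=(x^2+\delta)(1-x^2)/24$. On $[-1,1]$ we have $|b'|\le1/6$. Let $u$ be the random variable on $[-1,1]$ such that $F(x):=2\Prob[u\le x]-1$ equals $x+b(x)$ on $[-1,1]$. Its density is at most $1$.

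Each vertex $j$ independently receives a uniform sign $\sigma_j$ and an independent type $\theta_j$. With probability $1/2$ the vertex is an \emph{anchor}, of type $\star$. Otherwise it is a \emph{threshold vertex}, and its type is a copy of $u$. Define a symmetric kernel by
\[
\kappa(\star,\star)=1,\qquad\kappa(\star,u)=-u/2,\qquad\kappa(u,u')=1/2 .
\]
Include each edge $ij$ independently with probability $\frac12-\frac14\sigma_i\sigma_j\kappa(\theta_i,\theta_j)$, and let $A$ be the adjacency matrix.

Run Greedy in the order $1,2,\dots$. Let $\cF_k$ be the history of the first $k$ vertices, and let $\mathrm{cut}_k$ be the cut weight among them. By exchangeability, $\E\,\mathrm{cut}_n=\E\,\Greedy(G)$ and $\E\,\mathrm{cut}_t=\E\,\Greedy(G[S_t])$.

Let $z_j\in\{\pm1\}$ be the side of vertex $j$, with the sides named so that $z_1=1$. Put $s_j=\sigma_jz_j$ and $M_k=\sum_{j\le k}z_j$. Among the first $k$ vertices, let $a_k$ be the sum of $s_j$ over the anchors. Let $h_k$ and $r_k$ be the sums of $s_j$ and of $s_j\theta_j$ over the threshold vertices. The field $H_k(\theta)=\sum_{j\le k}\kappa(\theta,\theta_j)s_j$ and the energy $\Phi_k=\sum_{j\le k}s_jH_k(\theta_j)$ are then
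\[
H_k(\star)=a_k-\frac{r_k}2,\qquad H_k(u)=\frac{h_k-ua_k}2,\qquad\Phi_k=a_k^2-a_kr_k+\frac{h_k^2}2 .
\]
Greedy chooses $z_{k+1}$ to agree with the sign of
\begin{equation}\label{eq:rule}
-4\sum_{j\le k}A_{k+1,j}z_j=\sigma_{k+1}H_k(\theta_{k+1})-2M_k+\nu_{k+1},
\end{equation}
where $\nu_{k+1}$ is the noise from the new edges. By Hoeffding's inequality, $|\nu_{k+1}|>k^{2/3}$ has conditional probability at most $2e^{-k^{1/3}/8}$, given $\cF_k$, $\sigma_{k+1}$, and $\theta_{k+1}$.

We first control $M_k$. The signs $\varepsilon_{j+1}=\sigma_{j+1}\sign H_j(\theta_{j+1})$, with $\sign0=1$, are independent and uniform. Fix $k_1\le k$, and suppose that
\begin{equation}\label{eq:noise}
|\nu_{j+1}|\le j^{2/3}\quad\text{and}\quad|\varepsilon_{j+1}+\dots+\varepsilon_k|\le k^{2/3}\qquad\text{for all }k_1\le j<k .
\end{equation}
By \eqref{eq:rule}, we then have $z_{j+1}\le\varepsilon_{j+1}$ whenever $M_j>k^{2/3}$, and $z_{j+1}\ge\varepsilon_{j+1}$ whenever $M_j<-k^{2/3}$. Considering the last $j\in[k_1,k]$ with $|M_j|\le|M_{k_1}|+k^{2/3}$ gives
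\begin{equation}\label{eq:M}
|M_k|\le|M_{k_1}|+3k^{2/3}.
\end{equation}
For $k_1=\lceil\sqrt k\rceil$, the event \eqref{eq:noise} fails with probability $O(k^{-2})$. Hence $\E M_k^2=O(k^{4/3})$.

\subsubsection{Proof of Theorem~\ref{thm:greedy}}

Let $R_k=\Phi_k/(k(k+1))$, which lies in $[-1,1]$. The next lemma shows that $R_k$ tracks the cut density and is nearly a submartingale. Its second part is a conditional form of the one-sided estimate of \citet{ms}.

\begin{lemma}\label{lem:mono}
We have $\E\,\mathrm{cut}_k/k^2=\frac18+\frac1{16}\E R_k+O(k^{-1/2})$. Moreover, $\E[(R_n-R_t)\mathbf 1_B]\ge-O(t^{-1/3})$ for all $t\le n$ and all $B\in\cF_t$.
\end{lemma}

\begin{proof}
We have $\mathrm{cut}_k=\frac12\sum_{i<j\le k}A_{ij}(1-z_iz_j)$ and $\E A_{ij}=1/2$. Replace $A_{ij}$ by its mean given the signs and types in the sum $\sum_{i<j}A_{ij}z_iz_j$. By Hoeffding's inequality and a union bound over all $z\in\{\pm1\}^k$, the expected absolute change is $O(k^{3/2})$. The new sum is $M_k^2/4-\Phi_k/8+O(k)$. Since $\E M_k^2=O(k^{4/3})$, the first claim follows.

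By \eqref{eq:rule}, $s_{k+1}$ has the sign of $H_k(\theta_{k+1})$ unless $|H_k(\theta_{k+1})|\le2|M_k|+|\nu_{k+1}|$. Since $\kappa(\theta,\theta)\ge0$,
\[
\Phi_{k+1}-\Phi_k\ge2s_{k+1}H_k(\theta_{k+1})\ge2|H_k(\theta_{k+1})|-8|M_k|-4|\nu_{k+1}| .
\]
On the other hand, $\Phi_k\le\sum_{j\le k}|H_k(\theta_j)|$. The function $|H_k|/k$ belongs to a fixed bounded family, which is Lipschitz in the parameter $(a_k,h_k,r_k)/k\in[-1,1]^3$. Apply Hoeffding's inequality on a grid of mesh $1/k$. It shows that $\frac1k\sum_{j\le k}|H_k(\theta_j)|$ differs from $\E[|H_k(\theta_{k+1})|\mid\cF_k]$ by $O(\sqrt{k\log(2k)})$ in expected absolute value. Therefore
\[
\E[\Phi_{k+1}\mid\cF_k]\ge(1+2/k)\Phi_k-e_k,\qquad\text{where }e_k\ge0\text{ and }\E e_k=O(k^{2/3}).
\]
Dividing by $(k+1)(k+2)$ gives $\E[R_{k+1}\mid\cF_k]\ge R_k-e_k/k^2$. Multiply by $\mathbf 1_B$, take expectations, and sum over $t\le k<n$.
\end{proof}

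Next, we find an event on which $R_k$ rises late. Let $k_0$ be a large absolute constant divisible by $8$. Let $B_0$ be the event that the first $k_0$ vertices induce the path $1,2,\dots,k_0$, that exactly half of them are anchors, and that $a_{k_0}=k_0/2$ and $h_{k_0}=-k_0/4$. On a path the sides alternate, so $M_{k_0}=0$ and the signs $\sigma_j$ determine the $s_j$. All edge probabilities lie in $[1/4,3/4]$. Hence $\Prob[B_0]\ge c_0$ for some $c_0>0$ that depends only on $k_0$.

For $k\ge k_0$, let $\mathcal T_k\in\cF_k$ be the event that $B_0$ occurs and that the following hold at every time $l\in[k_0,k]$.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:noise} holds with $(k_0,l)$ in place of $(k_1,k)$.
\item[(ii)] Over the vertices in $(k_0,l]$, the number of anchors is within $l^{2/3}$ of its mean. So are the sums of $\theta_j$ and of $|\theta_j|$ over the threshold vertices.
\item[(iii)] $\big|h_l-h_{k_0}-\sum_{j=k_0}^{l-1}\E[h_{j+1}-h_j\mid\cF_j]\big|\le l^{2/3}$.
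\end{enumerate}
By the Azuma--Hoeffding inequality, given $B_0$, the first failure occurs at time $l$ with probability $O(le^{-\Omega(l^{1/3})})$. So for large $k_0$ and all $k_0\le t\le n$,
\begin{equation}\label{eq:prob}
\Prob[\mathcal T_n]\ge c_0/2,\qquad\Prob[\mathcal T_t\setminus\mathcal T_n]=O(1/t).
\end{equation}

Let $x_k=2h_k/k$. Define $T(y)=\int_{-1/2}^ydx/b(x)$ for $y\in(-1,1)$.

\begin{lemma}\label{lem:clock}
Suppose that $k_0$ is large enough, independently of $\delta$. On $\mathcal T_n$, for every $k\in[k_0,n]$ there is $y_k\in(-1,1)$ with $|x_k-y_k|=O(k^{-1/3})$ and $|T(y_k)-\log(k/k_0)|\le1$.
\end{lemma}

\begin{proof}
The implicit constants in this proof do not depend on $k_0$. By (i) and \eqref{eq:M}, $|M_k|\le3k^{2/3}$. If all anchors up to time $k$ have $s_j=1$, then (ii) gives $H_k(\star)\ge k/4-O(k^{2/3})$. By \eqref{eq:rule}, an anchor arriving next also gets $s=1$. By induction all anchors do, and $a_k=k/2+O(k^{2/3})$.

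It follows that $H_k(u)=\frac k4(x_k-u)+O(k^{2/3})$. A new vertex of type $u$ therefore gets $s=\sign(x_k-u)$, unless $|x_k-u|=O(k^{-1/3})$ or $|\nu_{k+1}|>k^{2/3}$. So on $\mathcal T_k$,
\[
\E[h_{k+1}-h_k\mid\cF_k]=F(x_k)/2+O(k^{-1/3}).
\]
Define $y_k=\frac1k\big(-k_0/2+\sum_{j=k_0}^{k-1}F(x_j)\big)$, which lies in $(-1,1)$. By (iii), $|x_k-y_k|=O(k^{-1/3})$. Since $F$ is Lipschitz on $\R$,
\begin{equation}\label{eq:rec}
y_{k_0}=-\frac12,\qquad y_{k+1}-y_k=\frac{F(x_k)-y_k}{k+1}=\frac{b(y_k)+O(k^{-1/3})}{k+1}.
\end{equation}

We prove the bound on $T(y_k)$ by induction. Since $|d\log b/dT|=|b'|\le1/6$ and $b(-1/2)\ge1/128$, we have $b(y)\ge e^{-|T(y)|/6}/128$. If the bound holds at time $k$, then $b(y_k)=\Omega((k_0/k)^{1/6})$, and \eqref{eq:rec} becomes
\[
y_{k+1}-y_k=\frac{b(y_k)}{k+1}\Big(1+O\big((k_0k)^{-1/6}\big)\Big).
\]
Between $y_k$ and $y_{k+1}$, we thus have $b=b(y_k)(1+O(1/k))$. Hence
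\[
T(y_{k+1})-T(y_k)=\log\frac{k+1}k+O\big(k_0^{-1/6}k^{-7/6}\big).
\]
These errors sum to $O(k_0^{-1/3})$, which is less than $1$ for large $k_0$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Fix $k_0$ as above, and let $\gamma=10^{-3}$. The quantity $T(1-\gamma)$ is continuous in $\delta\in(0,1]$ and tends to infinity as $\delta\to0$. For large $n$, we can therefore choose $\delta$ so that $T(1-\gamma)=\log(n/k_0)-1$. Both $T(-\gamma)$ and $T(1-\gamma)-T(\gamma)$ are bounded uniformly in $\delta$. So if $t_0$ is large and $c$ is small, then for $t_0\le t\le cn$, Lemma~\ref{lem:clock} shows that on $\mathcal T_n$,
\[
|y_t|\le\gamma\qquad\text{and}\qquad y_n\ge1-\gamma .
\]

Below, $o(1)$ tends to zero as $t\to\infty$, uniformly in $n$ and $\delta$. On $\mathcal T_n$, for $k\in\{t,n\}$,
\[
4R_k=1-\frac{2r_k}k+\frac{x_k^2}2+o(1).
\]
At time $t$, condition (ii) gives $-2r_t/t\le\E|u|+o(1)$. At time $n$, at most $(\gamma/4+o(1))n$ threshold vertices have $s_j=-1$, so $2r_n/n\le\E u+\gamma+o(1)$. Therefore
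\[
4(R_n-R_t)\ge\tfrac12-\E u-\E|u|-2\gamma-o(1).
\]
Now $\E u+\E|u|=\int_0^1(1-F(x))\,dx=\frac12-\int_0^1b(x)\,dx$, and $\int_0^1b\ge1/180$. So for large $t_0$, we have $R_n-R_t\ge1/1200$ on $\mathcal T_n$.

Apply Lemma~\ref{lem:mono} with $B$ equal to the complement of $\mathcal T_t$, and use \eqref{eq:prob}. This gives
\[
\E[R_n-R_t]\ge\frac{c_0}{2400}-O(t^{-1/3}).
\]
By the first part of Lemma~\ref{lem:mono}, $\E\,\mathrm{cut}_n/n^2-\E\,\mathrm{cut}_t/t^2$ is at least a positive absolute constant once $t_0$ is large. Some outcome $G$ of the random graph achieves at least this average.
\end{proof}

\end{document}
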